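# One Price Instrument Can Do the Work of $J$: Minimax Rates for Semi-nonparametric Demand with Exponential-Family Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigorian (2026) shows that the price function of a semi-nonparametric logit demand system for $J$ goods can be estimated uniformly consistently from micro data when the price instruments are complete. This paper asks how few instruments will do, and how fast the error can fall. Suppose that instruments act through $J$ bounded cost indices and that prices given these indices follow an exponential family on a cube. Suppose also that the price function has Hölder smoothness $s$ and that the number of consumers in each of $T$ markets is at least a power of $T$. Then no number of instruments gives a sup-norm minimax rate better than $(\log\log T/\log T)^s$, and one scalar instrument attains this rate for almost every smooth first stage. With $d<J$ instruments, the best rate over analytic first stages is $(\log T)^{-sd/J}$. Over first stages of Gevrey order $\gamma$ it is $(\log T)^{-s\min\{1,\gamma d/J\}}$, up to a power of $\log\log T$. The constants depend on the first stage.

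## 1 Introduction

Much of the value of micro data in demand estimation lies in the instruments they save. Berry and Haile (2024) show that variation across consumers in one market removes the need to instrument for quantities, which leaves only the $J$ prices. Grigorian (2026) turns this argument into an estimator and proves that it is uniformly consistent. His theorem assumes that the price instruments are complete, and it gives no rate. The usual sufficient conditions for completeness call for one instrument per price. This paper determines how far the number of instruments and the rate can be improved.

The model is

$$\mathbb E[Q_{it}\mid Z_{it},P_t,W_t,h_t]=\sigma\big(g_0(Z_{it})+\psi_0(P_t)+h_t\big),\qquad \mathbb E[h_t\mid W_t]=0 .$$

Here $Q_{it}$ is the choice of consumer $i$ in market $t$, $Z_{it}$ are her covariates, $P_t$ are prices, $h_t$ are demand shocks, and $\sigma$ is the multinomial-logit map. The target is the price function $\psi_0$, on which I impose Hölder smoothness $s$ and no shape restriction. The $d$ instruments $W_t$ move prices through a vector $\pi(W_t)$ of $J$ cost indices. I call $\pi$ the first stage.

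When $d<J$, the instruments trace out only a curve or surface in the space of cost indices. If the price distribution depends analytically on the indices, its behavior on that thin set may determine its behavior everywhere. The difficulty is that such an extrapolation could be so unstable that it ruins the rate.

The main result is that, for almost every first stage, it costs only a constant factor when prices follow an exponential family such as the truncated normal. "Almost every" includes probability one under an integrated Brownian motion prior of any order and with any mean. The second result measures the loss for exceptionally smooth first stages. The table collects the rates. It assumes exponential-family prices, bounded cost indices, and within-market samples that grow at least as a power of $T$.

| Instruments | First stage | Sup-norm minimax risk |
|---|---|---|
| any number | best possible | $(\log\log T/\log T)^s$ |
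| $d=1$ | almost every smooth map | $(\log\log T/\log T)^s$ |
| $d<J$ | best of Gevrey order $\gamma$ | $(\log T)^{-s\min\{1,\gamma d/J\}}$, up to a power of $\log\log T$ |
| $d<J$ | best analytic | $(\log T)^{-sd/J}$ |
| $d<J$ | any polynomial | does not tend to zero |

The full exponent is therefore attainable exactly when $\gamma d\ge J$. The textbook order condition is the case $\gamma=1$. One minimum-distance estimator, which uses neither the first stage nor the price distribution, attains all the upper bounds.

The paper relates to three literatures. The first concerns completeness. Newey and Powell (2003) prove it for exponential families whose index fills an open set, and show that the order condition is necessary with a linear normal first stage. Andrews (2017) and Chen, Chernozhukov, Lee and Newey (2014) show that completeness is generic when the whole joint distribution or operator is perturbed. Here the law of prices given costs is fixed, and only $J$ functions of one variable are perturbed. Caetano and Escanciano (2021) identify several effects with one instrument by using covariates and separability. Loh (2019) raises the question of sufficient conditions for completeness when the instrument has lower dimension than the regressor. For curved exponential families, Wijsman (1958) derives incompleteness from a polynomial constraint, and Messig and Strawderman (1993) give complete examples. None of these papers gives the minimax rate for an unrestricted function of $J$ prices with fewer than $J$ instruments.

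The second is the minimax theory of nonparametric instrumental variables (Hall and Horowitz, 2005; Chen and Reiss, 2011; Chen and Christensen, 2018; Meunier, Li, Christensen and Gretton, 2024). That theory takes the degree of ill-posedness as an assumption. I derive it from the number of instruments and the regularity of the first stage. The reduction to a modulus of continuity in Section 5 is standard, and the benchmark rate is familiar from Poisson mixtures (Roueff and Rydén, 2005).

The third is pluripotential theory, which studies when an analytic function that is small on a thin set must be small elsewhere. Diederich and Fornæss (1982) construct a smooth curve that is not pluripolar. Theorem 4.3 shows that almost every smooth real curve has this property. Coman, Levenberg and Poletsky (2005) and Eroshkin (2007) show that sufficiently regular Gevrey manifolds are pluripolar. The product $\gamma d$ appears in Eroshkin's sharp entropy bound, and my lower bound rests on the same count of degrees of freedom. Entropy gives no upper bound on the risk, because it does not show that every function is visible from the manifold. The upper bounds need polynomial inequalities of the kind that Coman and Poletsky (2003) prove for the exponential curve. Appendix D constructs first stages that satisfy them.

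Section 2 motivates the question and Section 3 states the model. Section 4 treats identification, Section 5 defines the estimator, and Section 6 gives the rates. Section 7 concludes. All proofs are in the appendices.

## 2 Motivation

Researchers often have one credible cost shifter, such as an exchange rate or a commodity price, and many products. Even the small illustration in Grigorian (2026, Appendix I) has three goods and two instruments. If pass-through is linear, such a design moves costs in too few directions. If it is nonlinear and differs across products, the direction of movement changes with the level of the shifter.

In a parametric model, powers of the shifter can then serve as additional instruments. With a flexible price function, it is unclear whether they keep adding information as the sieve grows. Counterfactual shares depend on the whole function $\psi_0$, so the answer determines whether such counterfactuals rest on the data or on the chosen sieve.

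## 3 Model

### 3.1 Demand

There are $J\ge2$ inside goods, and $\sigma_j(u)=e^{u_j}/(1+\sum_k e^{u_k})$. I omit observed market characteristics. Prices are rescaled to lie in $\mathcal P=[0,1]^J$, and $C^s_B$ denotes the Hölder ball of order $s$ and radius $B$ on $\mathcal P$. As in Grigorian (2026), the composite intercept is $a_t=\psi_0(P_t)+h_t$.

**Assumption 3.1 (Demand and sampling).** Fix $s>0$, $B\ge1$ and $\tau>0$.

1. Markets are independent, and the vectors $\mathcal M_t=(P_t,W_t,h_t)$ are identically distributed. Given $\mathcal M_t$, the $n_t\ge T^\tau$ consumers of market $t$ are i.i.d., with $\mathbb E[Q_{it}\mid Z_{it},\mathcal M_t]=\sigma(g_0(Z_{it})+a_t)$.
2. Given $\mathcal M_t$, $Z_{it}$ has a density of at least $1/B$ on $[0,1]^{d_z}$. The function $g_0$ is $B$-Lipschitz, and $g_0(0)=0$.
3. For each $j$, $\psi_{0j}\in C^s_B$, $|h_{jt}|\le B$ and $\mathbb E[h_{jt}\mid W_t]=0$.

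### 3.2 Prices and Instruments

Let $F(\cdot\mid c)$, $c\in\mathbb R^J$, be a family of distributions on $\mathcal P$. For a bounded function $\delta$, write

$$K\delta(c)=\int\delta(p)\,F(dp\mid c).$$

**Assumption 3.2 (Analytic cost-index design).**

1. $W_t\in[0,1]^d$ has a density bounded away from zero. Given $W_t=w$, prices have law $F(\cdot\mid\pi(w))$, where $\pi:[0,1]^d\to\mathbb R^J$ is Lipschitz.
2. The functions $K\delta$ with $\|\delta\|_\infty\le1$ extend holomorphically to a common complex neighborhood of $\mathbb R^J$, and are uniformly bounded on its compact subsets.
3. If $\delta$ is continuous and $K\delta\equiv0$ on $\mathbb R^J$, then $\delta=0$.

Part 3 says that completeness would hold if all $J$ cost indices could be moved freely. Without it, no first stage is complete. Part 2 holds, for example, when $P_t=p^*(\pi(W_t)+\nu_t,h_t)$ for any measurable pricing rule $p^*$, where $\nu_t$ is a nondegenerate normal cost shock and $W_t,\nu_t,h_t$ are independent. In that case $K\delta$ is the convolution of a bounded function with a normal density.

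The exact rates concern the following special case.

**Assumption 3.3 (Exponential family).** Assumption 3.2(1) holds, and $F(\cdot\mid c)$ has density proportional to $f_0(p)e^{c'p}$ for a positive $C^\infty$ density $f_0$ on $\mathcal P$.

A normal distribution with mean $\Sigma\pi(W_t)$ and variance $\Sigma$, truncated to $\mathcal P$, is an example. Under Assumption 3.3, $K\delta=L_\delta/L_1$, where

$$L_\delta(c)=\int\delta(p)f_0(p)e^{c'p}\,dp=\sum_\alpha\mu_\alpha\frac{c^\alpha}{\alpha!},\qquad \mu_\alpha=\int p^\alpha\delta(p)f_0(p)\,dp. \tag{3.1}$$

The function $L_\delta$ is entire, $L_1$ is positive on $\mathbb R^J$, and moments determine a continuous function on $\mathcal P$. Hence Assumption 3.3 implies Assumption 3.2.

The minimax risk is

$$R_T(\pi)=\inf_{\hat\psi}\ \sup\ \mathbb E\|\hat\psi-\psi_0\|_\infty .$$

The supremum is over all distributions that satisfy Assumption 3.1 and have the given law of $(P_t,W_t)$. Thus no supply-side model restricts the dependence between $h_t$ and $P_t$. Estimators in the infimum may know $F$ and $\pi$.

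Throughout, $C$ is a positive constant that may change between lines. It may depend on the design and on the constants in Assumption 3.1.

## 4 Identification

Within-market variation identifies $g_0$ and $a_t$. The function $\psi_0$ is then identified if the instruments are *complete*, meaning that $\mathbb E[\delta(P_t)\mid W_t]=0$ forces $\delta=0$ for continuous $\delta$ (Grigorian, 2026, Section 4). This conditional expectation equals $K\delta(\pi(W_t))$.

### 4.1 Two Examples

**Proposition 4.1 (Polynomial and constant-elasticity first stages).** *Let Assumption 3.3 hold.*

1. *If $d<J$ and $\pi$ is a polynomial, some nonzero smooth $\delta$ has $K\delta\circ\pi=0$.*
2. *If $d=1$ and $\pi_j(w)=(1+w)^{\lambda_j}$, the instrument is complete if and only if $\lambda_1,\dots,\lambda_J$ are linearly independent over the rationals.*

*Proof.* See Appendix B. ∎

One instrument can therefore be complete. A rate requires a quantitative property.

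### 4.2 Rich First Stages

Let $\mathbb D^J=\{c\in\mathbb C^J:\max_j|c_j|\le1\}$.

**Definition 4.2.** A continuous map $\pi:[0,1]^d\to\mathbb R^J$ is *rich* if there is a constant $C$ such that every polynomial $q$ in $J$ variables satisfies

$$\sup_{\mathbb D^J}|q|\le C^{\deg q}\,\sup_w|q(\pi(w))| .$$

A first stage whose image contains an open set is rich, by (A.1) below. This covers the usual design with $J$ instruments. It is also typical of designs with one.

**Theorem 4.3 (Almost every scalar first stage is rich).** *Let $d=1$.*

1. *There is a random $C^\infty$ map $\zeta:[0,1]\to\mathbb R^J$, with nonrandom bounds on each derivative, such that $\pi_0+\eta\zeta$ is almost surely rich for each continuous $\pi_0$ and each $\eta>0$.*
2. *Let $\Gamma$ be a Gaussian measure on $C([0,1];\mathbb R^J)$, with any mean, whose Cameron–Martin space contains all $C^\infty$ maps with compact support in $(0,1)$. Then $\Gamma$-almost every $\pi$ is rich.*

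*Proof.* See Appendix B. ∎

Part 1 says that rich maps are prevalent in every space $C^r$, in the sense of Hunt, Sauer and Yorke (1992). This is the meaning of "almost every smooth first stage" in this paper. Part 2 applies to $J$ independent $r$-fold integrated Brownian motions added to any given first stage.

**Theorem 4.4 (Identification and stability).** *Let Assumption 3.2 hold with $\pi$ rich. For every compact $\mathcal C\subset\mathbb R^J$ there are $C$ and $\theta>0$ such that*

$$\sup_{\mathcal C}|K\delta|\le C\,\|K\delta\circ\pi\|_\infty^{\theta}\qquad\text{whenever }\|\delta\|_\infty\le1 .$$

*In particular, the instruments are complete.*

*Proof.* See Appendix B. ∎

## 5 Estimation

The estimator first recovers the composite intercepts and then applies a minimum-distance step in the manner of Ai and Chen (2003) and Grigorian (2026).

### 5.1 The Composite Intercept

Any estimate of $a_t$ whose mean error is a negative power of $T$ will do. I use a simple one. Let $\hat s_{jt}$, $j=0,\dots,J$, be the frequency of choice $j$ among the consumers of market $t$ with $Z_{it}\in[0,n_t^{-1/(d_z+2)}]^{d_z}$. Set it to one if there are none. With $\underline s=e^{-2B}/(1+Je^{2B})$, put

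$$\hat a_{jt}=\log\max\{\hat s_{jt},\underline s\}-\log\max\{\hat s_{0t},\underline s\}.$$

### 5.2 The Price-side Block

Let

$$\rho_0=\min\Big\{\frac{\tau}{d_z+2},\frac{\min\{s,1\}}{2(J+1)}\Big\},\qquad \rho=\frac{\rho_0}{2d+1}.$$

Partition $[0,1]^d$ into cubes $I$ of side $1/\lceil T^\rho\rceil$. Let the sieve $\Psi_T$ be a finite subset of $C^s_B$ that approximates every element of $C^s_B$ within $1/T$ in the sup norm. For each good $j$, define

$$\hat\psi_j\in\arg\min_{\psi\in\Psi_T}\sum_I\hat m_I(\psi)^2,\qquad \hat m_I(\psi)=\frac1T\sum_{t=1}^T1\{W_t\in I\}\{\hat a_{jt}-\psi(P_t)\}. \tag{5.1}$$

Its error is governed by the modulus

$$\omega_\pi(\epsilon)=\sup\big\{\|\delta\|_\infty:\ \delta\in C^s_1,\ \|K\delta\circ\pi\|_\infty\le\epsilon\big\}.$$

**Proposition 5.1 (Risk and modulus).** *Under Assumptions 3.1 and 3.2, the estimator (5.1) satisfies*

$$C^{-1}\omega_\pi(T^{-1/2})\le R_T(\pi)\le\sup\mathbb E\|\hat\psi-\psi_0\|_\infty\le C\,\omega_\pi(T^{-\rho}).$$

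*The lower bound holds even if $g_0$ is known and every $a_t$ is observed.*

*Proof.* See Appendix C. ∎

## 6 Rates of Convergence

The first theorem compares a rich first stage, which may have a single instrument, with any competitor.

**Theorem 6.1 (A rich first stage is rate optimal).** *Let Assumptions 3.1 and 3.2 hold for two designs with the same family $F$. Let the first have a rich first stage $\pi$. Let the second have any first stage $\tilde\pi$, with any number of instruments.*

1. *$R_T(\pi)\to0$, and there are a constant $C$ and an integer $D\ge2$ such that $R_{T^D}(\pi)\le C\,R_T(\tilde\pi)$ for all $T$. Moreover, $\liminf_{T\to\infty}R_T(\pi)/R_T(\tilde\pi)<\infty$.*
2. *Under Assumption 3.3, for all large $T$,*

$$R_T(\pi)\le C\Big(\frac{\log\log T}{\log T}\Big)^s\qquad\text{and}\qquad R_T(\tilde\pi)\ge C^{-1}\Big(\frac{\log\log T}{\log T}\Big)^s .$$

*Proof.* See Appendix C. ∎

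Taking $\tilde\pi=\pi$ in part 2 gives the exact rate. By Theorem 4.3, it is the rate for almost every smooth scalar first stage. Part 1 shows that in any analytic design, further instruments cannot make the risk of smaller order.

The second theorem concerns very smooth first stages. A map $\pi$ has *Gevrey order* $\gamma\ge1$ if, for some $H$,

$$\|\partial^\beta\pi\|_\infty\le H^{|\beta|+1}(\beta!)^\gamma\qquad\text{for all multi-indices }\beta .$$

Order one means analytic, and the classes grow with $\gamma$.

**Theorem 6.2 (The order condition for rates).** *Let Assumptions 3.1 and 3.3 hold. Let $1\le d<J$ and $\gamma\ge1$, and put $\kappa=\min\{1,\gamma d/J\}$. The following bounds hold for all large $T$.*

1. *Every first stage of Gevrey order $\gamma$ has $R_T(\pi)\ge C^{-1}(\log T)^{-s\kappa}$. This part needs only Assumption 3.2 in place of 3.3.*
2. *Some analytic first stage has $R_T(\pi)\le C(\log T)^{-sd/J}$.*
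3. *For $\gamma>1$, some first stage of Gevrey order $\gamma$ has $R_T(\pi)\le(\log\log T)^C(\log T)^{-s\kappa}$.*

*Proof.* See Appendix C for part 1 and Appendix D for parts 2 and 3. ∎

The exponent comes from a count. At precision $T^{-1/2}$, a Gevrey function of $d$ instruments has about $(\log T)^{\gamma d}$ degrees of freedom. Resolving $\psi_0$ at scale $1/k$ takes $k^J$ of them. Parts 2 and 3 show that a suitable first stage wastes almost none. With three goods and two instruments, for example, an analytic first stage has exponent at most $2s/3$, and Gevrey order $3/2$ is the least that permits exponent $s$.

## 7 Conclusion

Micro data remove the need to instrument for quantities. When prices depend analytically on cost indices and are complete in them, the remaining $J$ instruments can typically be reduced to one. With exponential-family prices this leaves the minimax rate unchanged. The same results limit what can be added to Grigorian's consistency theorem. In these designs the rate is logarithmic for every estimator, however many consumers are sampled.

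The results concern orders of magnitude. The constants for a rich curve may be very large, and I make no claim that one instrument performs like $J$ in samples of practical size. The first stages in Theorem 6.2(2)–(3) are built to show sharpness and are not proposed as models of pass-through. I have not determined the exact power of $\log\log T$ in part 3, nor treated unbounded cost indices.

## Appendix A. Auxiliary Results

Constants never depend on $k$, $m$, $T$ or $\delta$. For a polynomial or power series $q$, the norms $\|q\|_{\ell^1}$ and $\|q\|_{\ell^2}$ are those of its coefficient vector. I use four standard facts.

*Coefficient bound.* Expansion in Legendre polynomials shows that a polynomial of degree at most $k$, $k\ge1$, in a fixed number of variables satisfies

$$\|q\|_{\ell^1}\le C^k\int_{\text{unit cube}}|q|. \tag{A.1}$$

*Products* (Mahler, 1962). If $p$ and $q$ have degree at most $k/2$ in each of $J$ variables, then

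$$\|p\|_{\ell^1}\|q\|_{\ell^1}\le2^{Jk}\|pq\|_{\ell^2}. \tag{A.2}$$

*Jackson's inequality* (Ditzian and Totik, 1987). For smooth $f$ on $\mathcal P$ and $k\ge1$, some polynomial $q$ of degree at most $k$ has $\int|f-q|\le Ck^{-1}\int(|f|+|\nabla f|)$.

*Two-constants theorem* (Klimek, 1991, Chapters 4 and 5). Let $E\subset\mathbb C^J$ be compact, with $\sup_{\mathbb D^J}|q|\le C^{\deg q}\sup_E|q|$ for all polynomials $q$. Then $E$ is not pluripolar. Consequently, for every bounded domain $\Omega\supset E$ and compact $\mathcal C\subset\Omega$, there is $\theta\in(0,1)$ such that all bounded holomorphic $u$ on $\Omega$ satisfy

$$\sup_{\mathcal C}|u|\le\big(\sup_E|u|\big)^\theta\big(\sup_\Omega|u|\big)^{1-\theta}. \tag{A.3}$$

The first lemma is a quantitative form of the classical link between Vandermonde determinants and polynomial inequalities.

**Lemma A.1 (From determinants to inequalities).** *Let $|\cdot|_*$ be a seminorm on polynomials in $J$ variables, with $|1|_*\le1$ and $|pq|_*\le\|p\|_{\ell^1}|q|_*$. Let $k$ be even and $N=k^J$. Let $\lambda_1,\dots,\lambda_N$ be linear functionals with $|\lambda_i(p)|\le|p|_*$. Put $V=\det(\lambda_i(c^\alpha))$, where $\alpha$ ranges over $\{0,\dots,k-1\}^J$. Then $|V|\le N^N$, and*

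$$|q|_*\ge C^{-k}|V|^{2^J/N}\|q\|_{\ell^1}\qquad\text{whenever }\deg q\le k/2 .$$

*Proof.* The matrix has entries of modulus at most one, so its singular values are at most $N$. Let $\|q\|_{\ell^1}=1$. The products $pq$, with $p$ of degree below $k/2$ in each variable, form a subspace of dimension $N/2^J$. By (A.2),

$$|\lambda_i(pq)|\le\|p\|_{\ell^1}|q|_*\le2^{Jk}|q|_*\|pq\|_{\ell^2}.$$

So at least $N/2^J$ singular values are at most $N2^{Jk}|q|_*$. Therefore $|V|\le N^N(2^{Jk}|q|_*)^{N/2^J}$, which gives the claim. ∎

**Lemma A.2 (From moments to the sup norm).** *Under Assumption 3.3, if $\delta\in C^s_1$ and*

$$|\mu_\alpha|\le k^{-k/5}\qquad\text{for all }|\alpha|\le k/4, \tag{A.4}$$

*then $\|\delta\|_\infty\le Ck^{-s}$.*

*Proof.* It suffices to treat large $k$. Let $|\delta|$ be largest at $p^\circ$. Fix $\varphi\in C_c^\infty((0,1)^J)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\varphi_u(p)=u^{-J}\varphi((p-p^\circ)/u)$ for $u\le1/2$, reflecting coordinates of $\varphi$ so that the support lies in $\mathcal P$. Taylor's theorem gives $|\delta(p^\circ)-\int\delta\varphi_u|\le Cu^s$.

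Jackson's inequality for $\varphi_u/f_0$ gives a polynomial $q$ of degree at most $k/4$ with $\int|\varphi_u-qf_0|\le C/(ku)$. Take $u$ to be a large multiple of $1/k$, so that this error is at most $1/2$. Then $\int|q|\le C$, and (A.1) gives $\|q\|_{\ell^1}\le C^k$. Hence

$$\|\delta\|_\infty\le Ck^{-s}+\tfrac12\|\delta\|_\infty+C^kk^{-k/5}.\qquad∎$$

## Appendix B. Identification Proofs

### B.1 Proof of Proposition 4.1

Suppose a nonzero real polynomial $q$ has $q\circ\pi=0$. Following Wijsman (1958), take a nonzero $\varphi\ge0$ in $C_c^\infty((0,1)^J)$ and set $\delta=(q(-\partial)\varphi)/f_0$. Integration by parts gives $L_\delta(c)=q(c)\int\varphi(p)e^{c'p}dp$. Thus $\delta\ne0$ and $K\delta\circ\pi=0$.

Such a $q$ exists in part 1, because $J$ polynomials in $d<J$ variables are algebraically dependent. It exists in part 2 if $v'\lambda=0$ for a nonzero integer vector $v$. In that case take $q=c^{v_+}-c^{v_-}$, where $v_\pm$ are the positive and negative parts of $v$.

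Now let the $\lambda_j$ be rationally independent, and let $K\delta\circ\pi=0$. The entire function $z\mapsto L_\delta(e^{\lambda_1z},\dots,e^{\lambda_Jz})$ vanishes on $[0,\log2]$, and hence on the imaginary axis. By Kronecker's density theorem, $L_\delta$ vanishes on the torus $|c_1|=\dots=|c_J|=1$. So every $\mu_\alpha$ is zero, and $\delta=0$. ∎

### B.2 Proof of Theorem 4.3

*Step 1: the perturbation.* Put $I_\emptyset=[1/3,2/3]$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the left and right thirds of $I_v$. Let $\varphi_v$ be a rescaled copy of a fixed smooth bump, equal to one on $I_{v1}$ and supported in the concentric interval of twice the length. It vanishes on all other intervals of that generation, and bumps of one generation have disjoint supports.

Let the $\xi_v$ be independent and uniform on $[-1,1]$. Let $j(l)\in\{1,\dots,J\}$ be congruent to $l$ modulo $J$, and let $\mathbf e_j$ be the $j$th unit vector. Define

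$$\zeta(w)=\sum_{l\ge1}e^{-l^2}\sum_{|v|=l-1}\xi_v\,\varphi_v(w)\,\mathbf e_{j(l)} .$$

Its $r$th derivative is bounded by a multiple of $\sum_le^{-l^2}3^{lr}$, and it has compact support in $(0,1)$.

Put $\pi=\pi_0+\eta\zeta$ and $\epsilon_l=\eta e^{-l^2}$. Richness is invariant under dilation, so assume that $\eta\le1$ and that $\pi$ always takes values in $[-1,1]^J$.

*Step 2: a recursion for determinants.* Fix $k=2^m$ and $N=k^J$. For each word $b$ of length $Jm$, let $x_b$ be the value of $\pi$ at the midpoint of $I_b$. Let $\mathcal B_0=\{0,\dots,k-1\}^J$. Obtain $\mathcal B_l$ from $\mathcal B_{l-1}$ by keeping the lower half in direction $j(l)$. Then $|\mathcal B_l|=N2^{-l}$, and the halved side has $k_l=k2^{-\lceil l/J\rceil}$ elements. For $|v|\le Jm$, let

$$V_v=\det\big(x_b^\alpha\big)_{b\text{ extends }v,\ \alpha\in\mathcal B_{|v|}} .$$

Translating all points by one vector leaves this determinant unchanged, because translation acts on the monomials of a box by a unit triangular matrix.

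Fix $v$ of length $l-1<Jm$, and fix all the uniform variables except $\xi_v$. The variable $t=\epsilon_l\xi_v$ shifts the points with prefix $v1$ by $t\,\mathbf e_{j(l)}$ and moves no other point. So $V_{v0}$ and $V_{v1}$ do not depend on $t$. I claim that, as a polynomial in $t$,

$$V_v=\pm V_{v0}V_{v1}\,t^{D_l}+\text{terms of lower degree},\qquad D_l=k_l|\mathcal B_l|. \tag{B.1}$$

Write $z$ for coordinate $j(l)$. In every monomial, replace the basis $1,z,\dots,z^{2k_l-1}$ by the two families

$$(z-t)^{k_l}z^a\qquad\text{and}\qquad z^{k_l}(z-t)^a,\qquad 0\le a<k_l .$$

The second family is unit triangular in $z^{k_l},\dots,z^{2k_l-1}$. Modulo $z^{k_l}$, the first is triangular with diagonal $(-t)^{k_l}$. There are $|\mathcal B_l|/k_l$ monomials in the other coordinates, so the change of basis multiplies $V_v$ by $\pm t^{D_l}$.

At points with prefix $v0$, $z$ is fixed. At points with prefix $v1$, $z-t$ is fixed. Divide every entry of the new matrix by $t^{k_l}$ and let $t\to\infty$. The limit is block diagonal, and its blocks have determinants $\pm V_{v0}$ and $V_{v1}$. The matrix has $2|\mathcal B_l|$ rows, so $t^{D_l}V_v/t^{2D_l}\to\pm V_{v0}V_{v1}$. This proves (B.1).

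*Step 3: expectations.* For $\xi$ uniform on $[-1,1]$ and any complex $z$, we have $\mathbb E\log|\xi-z|\ge\mathbb E\log|\xi|=-1$. At the leaves, $V_b=1$. Factor (B.1) into linear terms and argue upward from the leaves. This shows that each $V_v$ is almost surely nonzero and that

$$\mathbb E\log|V_v|\ge\mathbb E\log|V_{v0}|+\mathbb E\log|V_{v1}|-D_l\log(e/\epsilon_l).$$

There are $2^{l-1}$ words of length $l-1$. Summing over the tree,

$$\mathbb E\log|V_\emptyset|\ge-\frac{kN}2\sum_{l\ge1}2^{-l/J}\big(1+l^2+\log(1/\eta)\big)\ge-CkN .$$

*Step 4: richness.* The variables $(kN)^{-1}\log(N^N/|V_\emptyset|)$, indexed by $m$, are nonnegative and have bounded means. By Fatou's lemma, they are almost surely bounded along a subsequence.

Fix such a realization. Apply Lemma A.1 with $|q|_*=\sup_w|q(\pi(w))|$ and the evaluations at the points $x_b$. For infinitely many $k$,

$$\sup_{\mathbb D^J}|q|\le\|q\|_{\ell^1}\le C^k|q|_*\qquad\text{whenever }\deg q\le k/2 .$$

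Given any nonconstant $q$, apply this to $q^r$ with $r=\lfloor k/(2\deg q)\rfloor$. Take $r$th roots and let $k\to\infty$ along the subsequence. The result is $\sup_{\mathbb D^J}|q|\le C^{2\deg q}|q|_*$, which proves part 1.

*Step 5: Gaussian measures.* The rich maps form a countable union of closed sets, so their complement $\mathcal N$ is Borel. By part 1 and Fubini's theorem, $\mathbb E\,\Gamma(\mathcal N-\zeta)=0$. Hence $\Gamma(\mathcal N-\zeta)=0$ for some realization $\zeta$. That realization lies in the Cameron–Martin space, and translation by it preserves null sets. So $\Gamma(\mathcal N)=0$. ∎

### B.3 Proof of Theorem 4.4

Take a real cube that contains $\mathcal C$ and the image $E$ of $\pi$. Let $\Omega$ be a complex neighborhood of the cube, convex and thin enough that the functions $K\delta$ are uniformly bounded on it. Then (A.3) gives the inequality.

If $\mathbb E[\delta(P_t)\mid W_t]=0$, the continuous function $K\delta\circ\pi$ vanishes identically. The inequality gives $K\delta\equiv0$, and Assumption 3.2(3) gives $\delta=0$. ∎

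## Appendix C. Risk Bounds

### C.1 Proof of Proposition 5.1

*Lower bound.* Take $\delta\in C^s_1$ with $\|K\delta\circ\pi\|_\infty\le T^{-1/2}$. Let $g_0=0$, let $Z_{it}$ be uniform, and let $\psi_{0j}=h_{jt}=0$ for $j\ge2$. Under hypothesis $\iota\in\{0,1\}$, set $\psi_{01}=\iota\delta/4$ and draw $a_{1t}\in\{-\frac12,\frac12\}$ with

$$\Pr(a_{1t}=\tfrac12\mid P_t,W_t)=\tfrac12+\tfrac\iota4K\delta(\pi(W_t)).$$

Then $h_{1t}=a_{1t}-\psi_{01}(P_t)$ is bounded by one and has mean zero given $W_t$. Both hypotheses satisfy Assumption 3.1.

Given $(a_t,P_t,W_t)$, the consumer data have the same law under both. The $\chi^2$ divergence for one market is at most $1/(4T)$, so the Kullback–Leibler divergence for the sample is at most $1/4$. Le Cam's two-point bound gives $R_T(\pi)\ge\|\delta\|_\infty/C$.

*Upper bound.* Put $u=n_t^{-1/(d_z+2)}$. Given $\mathcal M_t$, the number of consumers used in $\hat s_{jt}$ is binomial with mean at least $u^{-2}/B$. Their choice probabilities are within $Cu$ of those at $z=0$, which are at least $\underline s$. So $\mathbb E|\hat a_{jt}-a_{jt}|\le Cu\le CT^{-\rho_0}$.

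Let $m_I(\psi)=\mathbb E[1\{W_t\in I\}K(\psi_{0j}-\psi)(\pi(W_t))]$. Approximate each $\psi\in C^s_B$ by a step function on $M^J$ equal cubes, where $M=\lceil T^{1/(2J+2)}\rceil$. This gives

$$\mathbb E\sup_{\psi\in\Psi_T}|\hat m_I(\psi)-m_I(\psi)|\le C\big(T^{-\rho_0}+M^{-\min\{s,1\}}+M^JT^{-1/2}\big)\le CT^{-\rho_0}.$$

Let $\Delta$ be the sum of these suprema over $I$, so that $\mathbb E\Delta\le CT^{d\rho-\rho_0}$. Comparing $\hat\psi_j$ with the element of $\Psi_T$ nearest to $\psi_{0j}$ gives $\max_I|m_I(\hat\psi_j)|\le2\Delta+1/T$.

Put $\delta=(\hat\psi_j-\psi_{0j})/(2B)\in C^s_1$. By Cauchy's estimates, $K\delta\circ\pi$ has a bounded Lipschitz constant. Each cube $I$ has probability at least $T^{-d\rho}/C$. Therefore

$$\mathbb E\|K\delta\circ\pi\|_\infty\le CT^{-\rho}+CT^{2d\rho-\rho_0}\le CT^{-\rho}.$$

Rescaling $\delta$ shows that

$$\omega_\pi(x)\le(1+x/\epsilon)\,\omega_\pi(\epsilon)\qquad\text{for all }x\ge0,\ \epsilon>0. \tag{C.1}$$

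Apply this with $x=\|K\delta\circ\pi\|_\infty$ and $\epsilon=T^{-\rho}$, and take expectations. ∎

### C.2 Lower Bounds on the Modulus

**Lemma C.1.** *Let Assumption 3.2 hold. For small $\epsilon$, write $x=\log(1/\epsilon)$.*

1. *If $\pi$ has Gevrey order $\gamma$, then $\omega_\pi(\epsilon)\ge x^{-s\gamma d/J}/C$.*
2. *For every $\pi$, $\omega_\pi(\epsilon)\ge x^{-s}/C$.*
3. *Under Assumption 3.3, every $\pi$ has $\omega_\pi(\epsilon)\ge(\log x/x)^s/C$.*

*Proof.* Suppose that $D$ homogeneous linear conditions on $\delta$, together with $\|\delta\|_\infty\le1$, imply $\|K\delta\circ\pi\|_\infty\le\epsilon$. Then

$$\omega_\pi(\epsilon)\ge D^{-s/J}/C. \tag{C.2}$$

To see this, let $M=\lfloor D^{1/J}\rfloor+1$. Place a rescaled smooth bump of height $M^{-s}/C$ in each of $M^J$ equal subcubes of $\mathcal P$. Every combination of these bumps with coefficients in $[-1,1]$ lies in $C^s_1$. Since $M^J>D$, some combination whose largest coefficient has modulus one satisfies all the conditions.

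*Part 1.* Choose $r>0$ such that the functions $u=K\delta$, $\|\delta\|_\infty\le1$, are holomorphic and uniformly bounded on the polydisc of radius $r$ about each point of the image of $\pi$. Fix an integer $m$ and a point $w_0$. Let $\pi_m$ be the Taylor polynomial of $\pi$ at $w_0$ of degree $m-1$.

We may take $H\ge1$. For $1\le|\beta|\le m$, we then have $\|\partial^\beta\pi\|_\infty/\beta!\le(H^2m^{\gamma-1})^{|\beta|}$. Choose $\eta>0$ with $\sum_{\beta\ne0}\eta^{|\beta|}\le r/4$, and put $\varrho=\eta H^{-2}m^{1-\gamma}$. In each coordinate:

- $|\pi_m-\pi(w_0)|\le r/4$ on the complex polydisc of radius $\varrho$ about $w_0$;
- $|\pi-\pi_m|\le2^{-m}r/4$ at the points of $[0,1]^d$ with $|w-w_0|_\infty\le\varrho/2$.

Require all derivatives of $u\circ\pi_m$ of order below $m$ to vanish at $w_0$. These are at most $m^d$ linear conditions on $\delta$. The Schwarz lemma gives $|u\circ\pi_m|\le C2^{-m}$ for $|w-w_0|_\infty\le\varrho/2$. Since $u$ is Lipschitz on the polydisc of radius $r/2$, the same bound holds for $u\circ\pi$.

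At most $Cm^{(\gamma-1)d}$ centers $w_0$ are needed to cover $[0,1]^d$. So $D\le Cm^{\gamma d}$ conditions suffice, with $m\le Cx$. Now apply (C.2).

*Part 2.* Let $\bar\pi$ map $[0,1]^J$ affinely onto a cube containing the image of $\pi$. Then $\omega_\pi\ge\omega_{\bar\pi}$. Apply part 1 to $\bar\pi$, with $\gamma=1$ and $d=J$.

*Part 3.* Impose $\mu_\alpha=0$ for $|\alpha|<k$, which is at most $k^J$ conditions. By (3.1), $\|K\delta\circ\pi\|_\infty\le C^k/k!$. This is at most $\epsilon$ for some $k\le Cx/\log x$. ∎

Parts 1 and 2, together with Proposition 5.1, prove Theorem 6.2(1).

### C.3 Proof of Theorem 6.1

*Part 1.* Completeness and the compactness of $C^s_1$ in the sup norm imply $\omega_\pi(\epsilon)\to0$ as $\epsilon\to0$. Hence $R_T(\pi)\to0$.

Apply Theorem 4.4 with $\mathcal C$ equal to the image of $\tilde\pi$. With (C.1), it gives $\omega_\pi(\epsilon)\le C\omega_{\tilde\pi}(\epsilon^\theta)$. Choose an integer $D\ge2$ with $D\rho\theta\ge1/2$. Proposition 5.1 then gives

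$$R_{T^D}(\pi)\le C\omega_{\tilde\pi}(T^{-1/2})\le CR_T(\tilde\pi).$$

Suppose that $R_T(\pi)/R_T(\tilde\pi)\to\infty$, and put $T_i=2^{D^i}$. The last display implies $R_{T_{i+1}}(\tilde\pi)/R_{T_i}(\tilde\pi)\to0$. This contradicts the bound $R_{T_i}(\tilde\pi)\ge D^{-is}/C$ from Lemma C.1(2).

*Part 2.* The lower bound follows from Lemma C.1(3) and Proposition 5.1.

For the upper bound, let $\delta\in C^s_1$ have $\|K\delta\circ\pi\|_\infty\le\epsilon$. Apply (A.3) to $L_\delta$, with $\Omega$ a large ball and $\mathcal C=\mathbb D^J$. Cauchy's estimates give $|\mu_\alpha|\le C\alpha!\,\epsilon^\theta$. Let $k$ be the largest integer with $C\epsilon^\theta\le k^{-k}$. Then (A.4) holds, and $k$ is of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Lemma A.2 and Proposition 5.1 complete the proof. ∎

## Appendix D. First Stages That Attain the Bounds

Put $\bar d=J-d$. Both constructions use a version of Kronecker's substitution, which encodes monomials in $J$ variables by monomials in $d$ variables.

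**Lemma D.1.** *There is a constant $C_0$ with the following property. For each integer $b\ge1$, there are a $d\times J$ matrix $U$ of nonnegative integers and a real $\bar d\times J$ matrix $G$ such that*

$$|Uv|_\infty\le C_0b^{\bar d}|v|_\infty,\qquad|Gv|_\infty\le C_0b^{-d}|v|_\infty ,$$

*and $G$ maps $\{v\in\mathbb Z^J:Uv=0\}$ injectively into $\mathbb Z^{\bar d}$.*

*Proof.* Write $v(X)=\sum_jv_jX^{j-1}$. Let $Uv$ list the $d$ partial derivatives of order $d-1$ of the form $Y^{J-1}v(X/Y)$ at $(b,1)$. These derivatives are forms of degree $\bar d$, which gives the first bound. Let $Gv$ list the first $\bar d$ Taylor coefficients at zero of $v(X)(b-X)^{-d}$. This gives the second bound.

If $Uv=0$, Euler's identity shows that all derivatives of lower order also vanish at $(b,1)$. For integer $v$, it follows that $v(X)=(b-X)^d\tilde v(X)$, where $\tilde v$ has integer coefficients and degree below $\bar d$. The vector $Gv$ lists those coefficients, and so it determines $v$. ∎

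Below, $\delta\in C^s_1$ and $L=L_\delta$. Then $|\mu_\alpha|\le1$ and $\|L\circ\pi\|_\infty\le C\|K\delta\circ\pi\|_\infty$.

### D.1 Proof of Theorem 6.2(2)

*Step 1: the first stage.* For $m\ge1$ and $k=2^m$, let $U_m$ be the matrix of Lemma D.1 for $b=\lceil(C_0k)^{1/d}\rceil$. If $v$ is an integer vector with $U_mv=0$ and $|v|_\infty<k$, then $|Gv|_\infty<1$, so $v=0$. Thus $U_m$ is injective on $\mathcal B=\{0,\dots,k-1\}^J$. Also $|U_m\alpha|\le D:=\lceil Ck^{J/d}\rceil$ on $\mathcal B$.

Let the $t_{mj}$ be independent and uniform on $[-1/(2m^2),1/(2m^2)]$. For $z\in\mathbb D^d$, define

$$\Phi_j(z)=\sum_{m\ge1}t_{mj}\,z^{U_m\mathbf e_j},\qquad\pi(w)=\Phi(w/2).$$

Then $\|\Phi_j\|_{\ell^1}\le1$, and $\pi$ is analytic on a neighborhood of $[0,1]^d$.

*Step 2: a determinant.* Fix $m$. Let $|q|_*$ be the sum of the moduli of the coefficients of $q\circ\Phi$ of degree at most $D$. For $\alpha'\in\mathcal B$, let $\lambda_{\alpha'}(q)$ be the coefficient of $z^{U_m\alpha'}$ in $q\circ\Phi$. These satisfy the hypotheses of Lemma A.1. Call the determinant $V_m$.

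Fix all the random variables except $t=(t_{m1},\dots,t_{mJ})$. Column $\alpha$ has degree at most $\alpha_j$ in $t_{mj}$. By injectivity of $U_m$, its coefficient of $t^\alpha$ is the unit vector with index $\alpha$. Hence $V_m$ has degree at most $r=k^J(k-1)/2$ in each $t_{mj}$, and the coefficient of $(t_{m1}\cdots t_{mJ})^r$ is one.

For any complex $z$, $\mathbb E|t_{mj}-z|^{-1/2}\le3m$. By the inequality of arithmetic and geometric means, every monic polynomial $p$ of degree $r$ then has $\mathbb E|p(t_{mj})|^{-1/(2r)}\le3m$. Integrating one variable at a time gives $\mathbb E|V_m|^{-1/(2r)}\le(3m)^J$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely $|V_m|^{-1/(2r)}\le m^2(3m)^J$ for all large $m$. Fix such a realization. For large $m$, Lemma A.1 gives

$$\|q\|_{\ell^1}\le m^{Ck}|q|_*\qquad\text{whenever }\deg q\le k/2. \tag{D.1}$$

*Step 3: moments.* Suppose $\|L\circ\pi\|_\infty\le\epsilon$. The series $L\circ\Phi$ has $\ell^1$ norm at most $e^J$. For $\varrho\le1/2$, its truncation at degree $2D$ is therefore bounded by $\epsilon+e^J\varrho^{2D}$ on $[0,\varrho]^d$. Rescaling and applying (A.1),

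$$|L|_*\le(C_1/\varrho)^D(\epsilon+e^J\varrho^{2D}),$$

where $C_1\ge1$ does not depend on $\varrho$. Take $\varrho=1/(eC_1)$. If $\epsilon\le\varrho^{2D}$, then $|L|_*\le Ce^{-D}$. Since $J>d$, this is at most $k^{-k}$ for large $k$.

Let $q$ consist of the terms of $L$ of degree below $k/2$. Then

$$|L-q|_*\le\sum_{i\ge k/2}J^i/i!\le C^kk^{-k/2}.$$

By (D.1), for $|\alpha|\le k/4$ and large $m$,

$$|\mu_\alpha|\le\alpha!\,\|q\|_{\ell^1}\le k^{k/4}m^{Ck}k^{-k/2}\le k^{-k/5}.$$

By Lemma A.2, $\omega_\pi(\epsilon)\le Ck^{-s}$ whenever $k$ is a large power of two and $\log(1/\epsilon)\ge Ck^{J/d}$. Take the largest such $k$ and apply Proposition 5.1. ∎

### D.2 Proof of Theorem 6.2(3)

The Gevrey classes are nested, so assume $1<\gamma\le J/d$. Put $\nu=1/(\gamma-1)$ and $\vartheta=2^{\nu\bar d/d}$. Then $\vartheta\ge2$.

*Step 1: two tools.* For functions on $[0,1]^d$, define

$$\|f\|_\gamma=\sum_\beta\frac{\|\partial^\beta f\|_\infty}{2^{(\gamma+1)|\beta|}(\beta!)^\gamma}.$$

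A finite norm implies Gevrey order $\gamma$. By Leibniz's rule the norm is submultiplicative, so $\|\cos f\|_\gamma\le\exp\|f\|_\gamma$.

For a closed set $S\subset\mathbb R$ and $0<\ell\le1$, there is a cutoff $\chi$ that equals one on $S$, vanishes at distance $\ell$ or more from $S$, and satisfies

$$\|\chi\|_\gamma\le\exp(C\ell^{-\nu}). \tag{D.2}$$

This is the standard construction in Hörmander (1983, Chapter 1). Choose an integer $n\le C\ell^{-\nu}$ with $\sum_{i\ge1}(n+i)^{-\gamma}<\ell/2$. Convolve the indicator of the $\ell/2$-neighborhood of $S$ with the centered uniform densities of half-widths $(n+i)^{-\gamma}$, $i\ge1$. The $r$th derivative of the result is at most $((n+r)!/n!)^\gamma\le2^{\gamma(n+r)}(r!)^\gamma$, which gives (D.2).

The second tool is Lagrange interpolation. Let $S\subset[0,1]$ be finite with more than $2n$ points, and let $p(y)=\sum_{|a|\le n}p_ae^{\mathrm iay}$. Interpolation in the variable $e^{\mathrm iy}$ gives

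$$\max_a|p_a|\le\Theta(S)\max_S|p|,\qquad\Theta(S)=|S|\max_{y\in S}\prod_{y'\in S\setminus\{y\}}\frac4{|y-y'|}. \tag{D.3}$$

On a product of such sets, (D.3) applies one variable at a time.

*Step 2: a smooth staircase.* Fix $m\ge1$. Put

$$k=2^m,\qquad A=k^{J/(\gamma d)}\ge k,\qquad b=\lceil(A/k)^{1/\bar d}\rceil,$$

and take $U,G$ from Lemma D.1. Let $u$ be the least positive integer with $2^u>4C_0k/b^d$. Since $k/b^d$ is of order $k^{J(\gamma-1)/(\gamma\bar d)}$,

$$kb^{\bar d}\le CA,\qquad u\le Cm,\qquad\vartheta^u\le CA. \tag{D.4}$$

Let $I_m$ be the middle third of $[1/(m+1),1/m]$. Carry out $\lceil\bar du/d\rceil\le Cm$ generations of a Cantor construction in $I_m$, each removing the middle fraction $1/(m+1)$ of every interval. Intervals of generation $i$ have length at least $2^{-i}/(Cm^2)$, and their gaps are at least $2^{-i}/(Cm^3)$. By (D.2), there is a function $\chi^{(i)}$ that equals one on the right children of generation $i$ and zero on the left children, with norm at most $\exp(Cm^{3\nu}2^{\nu i})$.

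List the functions $\chi^{(i)}(w_a)$, $a=1,\dots,d$, in order of increasing $i$. Call the first $\bar du$ of them $\phi_1,\dots,\phi_{\bar du}$. Then $\|\phi_l\|_\gamma\le\exp(Cm^{3\nu}2^{\nu l/d})$. For every pattern of zeros and ones, there is a cube in $I_m^d$, of side at least $k^{-C}$, on which $(\phi_l)_l$ equals that pattern.

Define $y:[0,1]^d\to\mathbb R^{\bar d}$ by

$$y_a(w)=\sum_{i=1}^u\eta_i\,\phi_{(i-1)\bar d+a}(w),\qquad\eta_i=\exp(-C_1m^{3\nu}\vartheta^i).$$

For $C_1$ large, $\|y_a\|_\gamma\le1$, $\eta_1\le1/4$ and $\eta_{i+1}\le\eta_i/4$. Let $S$ be the set of the $2^u$ subset sums of $\eta_1,\dots,\eta_u$. Each point of $S^{\bar d}$ is the constant value of $y$ on one of the cubes above.

For each point of $S$, exactly $2^{u-i}$ others first differ from it in digit $i$. They lie at distance at least $\eta_i/2$. By (D.4) and $\vartheta\ge2$,

$$\log\Theta(S)\le u+\sum_{i=1}^u2^{u-i}\log(8/\eta_i)\le Cm^{3\nu+1}A. \tag{D.5}$$

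*Step 3: a polynomial inequality at degree $k$.* With the cosine taken coordinatewise, let

$$\pi^{(m)}(w)=\cos\big(U'w+G'y(w)\big)\in[-1,1]^J .$$

Each coordinate has norm at most $\exp(CA/k)$. Let $q$ have degree below $k$, and suppose $|q\circ\pi^{(m)}|\le1$ on $I_m^d$. Expand $q(\cos x)=\sum_{|v|_\infty<k}\hat q_ve^{\mathrm iv'x}$. Then

$$q(\pi^{(m)}(w))=\sum_\beta e^{\mathrm i\beta'w}p_\beta(y(w)),\qquad p_\beta(y)=\sum_{v:\,Uv=\beta}\hat q_v\,e^{\mathrm i(Gv)'y},$$

where $\beta\in\mathbb Z^d$ and $|\beta|_\infty\le CA$.

Fix $y\in S^{\bar d}$. On the cube where $y(w)=y$, the first sum is a trigonometric polynomial in $w$ of degree at most $CA$. Apply (D.3) on an equally spaced grid in that cube, with at most $CA$ points per side and spacing at least $k^{-C}$. This gives $|p_\beta(y)|\le e^{CmA}$.

Next fix $\beta$, and fix one index $v_0$ that occurs in $p_\beta$. By Lemma D.1, the vectors $G(v-v_0)$ for the indices $v$ in $p_\beta$ are distinct integer vectors, with entries of modulus at most $2C_0k/b^d<2^u/2$. So (D.3) applies to $e^{-\mathrm i(Gv_0)'y}p_\beta(y)$ on $S^{\bar d}$. With (D.5), it gives $|\hat q_v|\le\exp(Cm^{3\nu+1}A)$.

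Summing over $v$ bounds $q$ on $[-1,1]^J$. By (A.1) and homogeneity, for all $q$ of degree below $k$,

$$\|q\|_{\ell^1}\le e^{\Lambda_m}\sup_{I_m^d}|q\circ\pi^{(m)}|,\qquad\Lambda_m=C_2m^{3\nu+1}A, \tag{D.6}$$

where $C_2\ge1$ is any sufficiently large constant.

*Step 4: gluing.* By (D.2), choose $\chi_m$ equal to one on $I_m$ and zero outside $[1/(m+1),1/m]$, with norm at most $\exp(Cm^{2\nu})$. Put $r_m=e^{-6\Lambda_m/k}$ and

$$\pi(w)=\sum_{m\ge1}r_m\,\chi_m(w_1)\,\pi^{(m)}(w).$$

Each coordinate of the $m$th term has norm at most $\exp(-6\Lambda_m/k+Cm^{2\nu}+CA/k)$. This is at most $2^{-m}$ when $C_2$ is large. So $\pi$ has Gevrey order $\gamma$, and $\pi=r_m\pi^{(m)}$ on $I_m^d$.

*Step 5: moments.* Suppose $\|L\circ\pi\|_\infty\le e^{-6\Lambda_m}=r_m^k$. The polynomial

$$q(c)=\sum_{|\alpha|<k}\mu_\alpha r_m^{|\alpha|}c^\alpha/\alpha!$$

is within $e^Jr_m^k$ of $L(r_mc)$ on $[-1,1]^J$. By (D.6), $\|q\|_{\ell^1}\le Ce^{\Lambda_m}r_m^k$. Since $\Lambda_m\ge k\log k$, for $|\alpha|\le k/4$ and large $m$ we obtain

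$$|\mu_\alpha|\le Ck^ke^{\Lambda_m}r_m^{k/2}=Ck^ke^{-2\Lambda_m}\le k^{-k/5}.$$

By Lemma A.2, $\omega_\pi(\epsilon)\le Ck^{-s}$ whenever $k$ is a large power of two and $\log(1/\epsilon)\ge C(\log k)^{3\nu+1}k^{J/(\gamma d)}$. Take the largest such $k$. Proposition 5.1 gives

$$R_T(\pi)\le C\left(\frac{(\log\log T)^{3\nu+1}}{\log T}\right)^{s\gamma d/J}.\qquad∎$$
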